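# LIMIT LAWS FOR THE FIRST LARGE ERROR OF THE EMPIRICAL CHARACTERISTIC FUNCTION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X,X_1,X_2,\dots$ be i.i.d. real random variables with law $P$. Write

$$c(t)=Ee^{itX},\qquad c_n(t)=n^{-1}\sum_{j\le n}e^{itX_j},\qquad \Delta_n(T)=\sup_{|t|\le T}|c_n(t)-c(t)|.$$

On a fixed interval, the central limit theorem for $c_n-c$ was characterized by Marcus [15] and the law of the iterated logarithm by Lacey [11]. For growing intervals, Csörgő and Totik [5] proved that $\Delta_n(T_n)\to0$ a.s. whenever $\log T_n=o(n)$, and that this range cannot be enlarged if $c(t)\to0$. Rates were given in [4], [19], [20]. In particular, Yukich [20, Corollary 2.4] assumes

$$\limsup_{t\to\infty}\operatorname{Re}c(t)<1 \tag{1.1}$$

together with an integral condition on the tail function

$$M_P(\varepsilon)=\inf\{M\ge1:\Pr(|X|>M)<\varepsilon\}.$$

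For suitable $h(n)=O(n^{1/2})$ he obtains, with an unspecified finite $U_1$,

$$\limsup_{n\to\infty}\,(n/h(n))^{1/2}\Delta_n(2^{h(n)})\le U_1\quad\text{a.s.} \tag{1.2}$$

He also argues that the different forms of limit behavior of $c_n-c$ correspond to conditions on $M_P$.

In this article we prescribe the error and ask how long the interval can be. For $0<a<1$ let

$$\tau_n(a)=\inf\{t\ge0:|c_n(t)-c(t)|\ge a\}.$$

*What is the limit law of $\tau_n(a)$, and which condition on $M_P$ governs it?*

We assume (1.1) and an integrability condition $(*)$ on $c$. Both hold for every density in $L^p$, $p>1$, and also for the Cantor distribution. If $X$ has finite variance $\sigma^2$, we show that $\tau_n(a)$ is asymptotically exponential with rate

$$\sigma a\,\big(nJ''(a)/2\pi\big)^{1/2}e^{-nJ(a)},$$

where $J$ is an explicit function not depending on $P$. This turns (1.2) into a Gumbel limit theorem for $\log n\ll h(n)=O(n)$, a range that includes intervals on which $c_n$ is inconsistent.

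The exponential law survives under the much weaker tail condition $\varepsilon\log M_P(\varepsilon)\to0$, but its rate then depends on the sample. Among such laws, a non-random rate exists if and only if $P$ is in the domain of attraction of the normal law.

We know of no earlier limit law for $\tau_n(a)$. The closest results are of three kinds.

- Kac [10] computed the mean frequency of level crossings of a trigonometric sum with independent frequencies. Such formulas are used for mean recurrence times in quantum mechanics [3]. They are averages over infinite time and do not locate the first crossing.
- Gumbel laws are known for the envelope of a stationary Gaussian process [13] and for the periodogram [6], where the frequencies are non-random.
- In fixed dimension, visits of a random toral translation to small sets are governed by random lattices and are not Poisson [16]. Short vectors of random lattices become Poisson in high dimension [17].

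From [17] we take the plan of splitting moments according to linear relations. The discretization in Section 4 follows the Gaussian theory in [12].

The results are stated in Section 2 and proved, in order, in Sections 3 to 6.

**Basic preliminaries.** Let $I_m$ be the modified Bessel functions, so that $e^{\beta\cos\psi}=\sum_{m\in\mathbf Z}I_m(\beta)e^{im\psi}$. Put

$$J(a)=\sup_\beta\{a\beta-\log I_0(\beta)\},\qquad 0\le a<1 .$$

This function increases from $0$ to $\infty$, has $J''>0$, and satisfies $J(a)=a^2+a^4/4+O(a^6)$ near $0$. The supremum is attained at $\beta=J'(a)$, where $I_1(\beta)/I_0(\beta)=a$. The sequence $e^{-\beta}I_m(\beta)$ is the law of a difference of two independent Poisson variables, so it is log-concave. Hence

$$0<I_m(\beta)/I_0(\beta)\le a^{|m|}. \tag{1.3}$$

Let $\mathbf T=\mathbf R/2\pi\mathbf Z$, and write $|A|$ for the normalized Haar measure of $A\subset\mathbf T^n$. For $\theta\in\mathbf T^n$ let $S(\theta)=\sum_je^{i\theta_j}$. For $x\in\mathbf R^n$ and a compact interval $K$ let

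$$A(x,u,K)=\{\theta:\max_{s\in K}|S(\theta+sx)|\ge u\}.$$

The measure of this set depends on $K$ only through its length $L$, and we denote it by $p(x,u,L)$. It does not change if a constant is added to all the $x_j$. With $\mathbf X=(X_1,\dots,X_n)$, define the statistic

$$\lambda_n(a)=p(\mathbf X,na,1).$$

Condition (1.1) implies

$$\chi(\eta):=\sup_{|t|\ge\eta}|c(t)|<1\quad\text{for all }\eta>0. \tag{1.4}$$

Indeed, if $c(t_k)\to e^{i\phi}$ with $|t_k|\ge\eta$, then $c(mt_k)\to e^{im\phi}$ for every $m$. There are arbitrarily large $m$ with $e^{im\phi}$ near $1$, contradicting (1.1).

A non-degenerate $P$ is in the *domain of attraction of the normal law* if $\sum_{j\le n}(X_j-EX)/B_n\Rightarrow N(0,1)$ for some constants $B_n>0$. By Lévy's criterion [8], this holds if and only if

$$z^2\Pr(|X|>z)=o\big(E[X^2;|X|\le z]\big)\quad\text{as }z\to\infty. \tag{1.5}$$

In terms of the tail function, (1.5) reads $\varepsilon M_P(\varepsilon)^2=o\big(\int_\varepsilon^1M_P^2\big)$ as $\varepsilon\downarrow0$.

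Finally, $\mathscr E$ is a standard exponential variable, and $C,\kappa$ are positive constants, independent of $n$, which may change from line to line.

## 2. The main results

We say that $P$ satisfies $(*)$ if

$$\text{for every }\delta>0\text{ there is }k\ge1\text{ with }\int_0^T|c(t)|^k\,dt=O(T^\delta)\text{ as }T\to\infty. \tag{$*$}$$

A density in $L^p$, $p>1$, satisfies (1.1) and $(*)$, by the Riemann–Lebesgue lemma and the Hausdorff–Young inequality. So does any law with $c(t)=O(|t|^{-\gamma})$ for some $\gamma>0$.

Decay of $c$ is not required. For the Cantor distribution, $c(t)=\prod_{j\ge1}\cos(3^{-j}t)$, so $|c(t)|\le\cos(1/3)$ for $t\ge1$. Cutting the range of integration into thirds repeatedly gives

$$\int_0^{3^N\pi}|c|^k\le\pi\big(1+2\cos^k(\pi/6)\big)^N,$$

and $(*)$ follows. See [18] for such estimates for other self-similar measures.

**THEOREM 2.1.** *Let $P$ satisfy (1.1) and $(*)$. Let $0<a_n\le a_0<1$, put $H=na_n^2$, and assume*

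$$H/\log n\to\infty,\qquad \log M_P(\varepsilon/n)=o(H)\ \text{ for every }\varepsilon>0. \tag{2.1}$$

*Then $\lambda_n(a_n)\tau_n(a_n)\Rightarrow\mathscr E$. Moreover, for every sequence $T_n\ge0$,*

$$\Pr\{\tau_n(a_n)>T_n\}-E\exp\{-\lambda_n(a_n)T_n\}\to0. \tag{2.2}$$

For a fixed level, (2.1) says that $\varepsilon\log M_P(\varepsilon)\to0$. This follows from $E\log^+|X|<\infty$, and also from the central limit condition $\int_0(\log M_P(\varepsilon^2))^{1/2}d\varepsilon<\infty$ of [20].

Condition $(*)$ cannot be dropped. The law $\frac12\delta_0+\frac12N(0,1)$ satisfies (1.1), yet $\tau_n(3/4)=\infty$ with probability tending to one.

For lighter tails the rate can be evaluated.

**THEOREM 2.2.** *Let $P$ satisfy (1.1) and $(*)$, and assume one of the following:*

(i) *$P$ is in the domain of attraction of the normal law, with norming constants $B_n$, and $a_n=a\in(0,1)$ is fixed;*

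(ii) *$P$ has finite variance $\sigma^2$, $B_n=\sigma n^{1/2}$, $0<a_n\le a_0<1$ and $na_n^2/\log n\to\infty$.*

*Then*

$$a_nB_n\big(J''(a_n)/2\pi\big)^{1/2}e^{-nJ(a_n)}\,\tau_n(a_n)\Rightarrow\mathscr E. \tag{2.3}$$

The tail condition in (i) is the exact one.

**THEOREM 2.3.** *Let $P$ satisfy (1.1), $(*)$ and $\varepsilon\log M_P(\varepsilon)\to0$, and fix $a\in(0,1)$. There are constants $b_n$ with $\tau_n(a)/b_n\Rightarrow\mathscr E$ if and only if $P$ is in the domain of attraction of the normal law.*

Outside that domain, a single large observation changes the rate by a factor bounded away from one. For the Cauchy law, for instance, $\tau_n(a)$ is asymptotically exponential after the random normalization of Theorem 2.1, but after no constant normalization.

We now return to (1.2).

**COROLLARY 2.4.** *Let $P$ satisfy (1.1) and $(*)$ and have finite variance $\sigma^2$. Let $T_n=2^{h(n)}$, where $h(n)/\log n\to\infty$ and $h(n)=O(n)$. Define $\alpha_n$ by $nJ(\alpha_n)=\log T_n$. Then, for every real $y$,*

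$$\Pr\Big\{nJ'(\alpha_n)\big(\Delta_n(T_n)-\alpha_n\big)-\tfrac12\log\frac{\sigma^2n\alpha_n^2J''(\alpha_n)}{2\pi}\le y\Big\}\to\exp(-e^{-y}).$$

*Also $\Delta_n(T_n)/\alpha_n\to1$ a.s.*

If in addition $h(n)=o(n)$, the left side of (1.2) is therefore a limit and equals $(\log2)^{1/2}$. If $h(n)=o(n^{1/2})$, the Gumbel variable may be written

$$n\Delta_n(T_n)^2-\log T_n-\tfrac12\log\log T_n-\log(\sigma/\sqrt\pi),$$

as for a Gaussian envelope. This form ceases to be correct at $h(n)\asymp n^{1/2}$, the edge of the range in [20], where the term $a^4/4$ of $J$ enters.

## 3. Proof of Theorem 2.1

Write $a=a_n$, $u=na$, $\beta=J'(a)$, $J=J(a)$, $J''=J''(a)$, $I_0=I_0(\beta)$ and $\lambda=\lambda_n(a)$. Then $\beta\asymp a$, $J''\asymp1$ and $nJ\asymp H$. By (2.1) we can choose $M\ge n$ with

$$M=e^{o(H)},\qquad n\Pr(|X|>M)\to0.$$

Put $D=\lceil\exp\sqrt{H\log M}\,\rceil$. Thus $D=e^{o(H)}$, while $D$ grows faster than every power of $M$.

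We shall reveal the sample precisely enough to determine $\lambda$, but not the phases $tX_j$ for large $t$. Let $\zeta_j$ be i.i.d. and independent of the sample, with density

$$\varphi(z)=\frac{1-\cos D^2z}{\pi D^2z^2},\qquad \hat\varphi(v)=(1-|v|/D^2)^+.$$

Let $Y_j=X_j+\zeta_j$, and let $\mathscr Y$ be generated by the $Y_j$ and the events $\{|\zeta_j|\le n^{-2}\}$, $j\le n$. Put $\tilde\lambda=p(\mathbf Y,u,1)$. We prove the following conditional statement.

**THEOREM 3.1.** *Under the hypotheses of Theorem 2.1, $\tilde\lambda/\lambda\to1$ in probability. If $T\ge0$ is $\mathscr Y$-measurable and $\tilde\lambda T\le y$ for a fixed $y$, then*

$$\Pr(\tau_n(a)>T\mid\mathscr Y)-e^{-\tilde\lambda T}\to0\quad\text{in probability.}$$

*Proof of Theorem 2.1.* For the first assertion take $T=y/\tilde\lambda$. For (2.2) take $T=\min(T_n,y/\tilde\lambda)$ and let $y\to\infty$. Q.E.D.

Three lemmas are needed. The first shows that $p$ is insensitive to the level, whatever the frequencies.

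**LEMMA 3.2.** *Let $0<a_1<1$. There is $C=C(a_1)$ such that for all $n$, $x$, $L$, all $v\le a_1n$ and all $0<\delta\le2$,*

$$p(x,v-\delta,L)\le(1+C\sqrt\delta)\,p(x,v,L).$$

*Proof.* Put $w=\arccos((1+a_1)/2)$. By iteration we may assume $\pi\sqrt\delta\le w/2$. Write $A_v=A(x,v,[0,L])$, and let $e_j$ be the coordinate vectors. Let $B_j^\pm$ be the set of $\theta\notin A_v$ such that $\theta\pm te_j\in A_v$ for all $t\in[\pi\sqrt\delta,w]$.

Consider a circle parallel to $e_j$. Two points of $B_j^+$ in an arc of length $w$ are less than $\pi\sqrt\delta$ apart, so $B_j^+$ has length at most $C\sqrt\delta$ on the circle. If it meets the circle at all, then $A_v$ has length at least $w/2$ there. The same holds for $B_j^-$. By Fubini's theorem, $|B_j^\pm|\le C\sqrt\delta\,|A_v|$.

Now let $\theta\in A_{v-\delta}\setminus A_v$. For suitable $s$ and $\phi$, the angles $\psi_j=\theta_j+sx_j-\phi\in[-\pi,\pi]$ satisfy

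$$v-\delta\le\sum_j\cos\psi_j<a_1n.$$

Hence at least $(1-a_1)n/4$ of them have $|\psi_j|\ge w$. Moving one such angle toward $0$ by $t\in[\pi\sqrt\delta,w]$ increases the sum by at least $2\sin^2(t/2)\ge\delta$. So $\theta$ lies in at least $(1-a_1)n/4$ of the $2n$ sets $B_j^\pm$. Integrating this count proves the lemma. Q.E.D.

Let $\varrho$ be the density of $|S|$ under Haar measure. Let $Q_r$ be the law of $\theta$ given $|S(\theta)|=r$, with all angles rotated so that $S(\theta)=r$. This law is exchangeable. Statements about $Q_r$ are meant for almost every $r$.

**LEMMA 3.3.** *Uniformly for $r=u+y/\beta$, $0\le y\le1$,*

$$\varrho(r)\sim(a\beta J'')^{1/2}e^{-nJ-y},$$

*and $n^{-1}\sum_j\sin^2\theta_j-a/\beta\to0$ in $Q_r$-probability. Also $|\{|S|\ge u\}|\asymp e^{-nJ}$.*

*Proof.* Give the angles independently the density $e^{\beta\cos\psi}/(2\pi I_0)$. Then $e^{i\theta_j}$ has mean $a$ and covariance $\operatorname{diag}(1/J'',a/\beta)$. Its planar characteristic function is $O(|\xi|^{-1/2})$, uniformly for bounded $\beta$. The local limit theorem for densities [8, XV.5] therefore holds uniformly. It shows that the planar density $g_n$ of $S$ satisfies $g_n\le C/n$, and that

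$$g_n(r)\sim(2\pi n)^{-1}(\beta J''/a)^{1/2}\quad\text{for real }r=u+o(n^{1/2}).$$

We have $\varrho(r)=2\pi rI_0^ne^{-\beta r}g_n(r)$, and $1/\beta$ is both $o(n^{1/2})$ and $o(u)$. This gives the first assertion and, after integration, the last.

Conditioning on $S=r$ gives the same law under the tilted measure as under Haar measure. So under $Q_r$, either half of the coordinates has density at most $C/(ng_n(r))\le C$ with respect to the tilted product law. The second assertion follows from Chebyshev's inequality. Q.E.D.

We shall use the following discretization. Suppose that $\max|x_j|\le3M$ and that $|S(\theta+sx)|\ge u-1$ for some $s$ in an interval $K\subset[0,1]$. Then

$$\sum_j\cos(\theta_j+s'x_j-\phi)\ge u-2 \tag{3.1}$$

for some $(s',\phi)$ in a fixed grid in $K\times\mathbf T$ with $O(n^2M)=e^{o(H)}$ points. Each event (3.1) has Haar measure at most $e^{-\beta(u-2)}I_0^n$. With Lemma 3.3 this gives, for $L\le1$,

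$$\kappa e^{-nJ}\le p(x,u,L)\le e^{-nJ+o(H)}. \tag{3.2}$$

The lower bound holds for all $x$.

**LEMMA 3.4.** *Fix an integer $m\ge1$ and let $\eta=1/(2m)$. With probability tending to one, $p(\mathbf X,u,\eta)\le3\eta\lambda$.*

*Proof.* Choose $m$ intervals of length $\eta$ in $[0,1]$ at mutual distances at least $\eta$. By Bonferroni's inequality and (3.2), it suffices to show that for two of them, $K$ and $K'$,

$$E\big[\,|A(\mathbf X,u,K)\cap A(\mathbf X,u,K')|\,;\ \max|X_j|\le M\big]\le e^{-nJ-\kappa H}.$$

Take the average of the two inequalities (3.1), at grid points $(s,\phi)$ and $(s',\phi')$. As a function of $\theta_j$, its $j$th term is a cosine wave of amplitude $|w_j|$, where

$$w_j=\cos\tfrac12\big((s-s')X_j-\phi+\phi'\big),\qquad Ew_j^2\le\tfrac12(1+\chi(\eta)).$$

The power series of $I_0$ gives $EI_0(\beta w_j)\le1+(I_0-1)Ew_j^2\le I_0e^{-\kappa a^2}$. Chernoff's inequality and a union bound over the grids finish the proof. Q.E.D.

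*Proof of Theorem 3.1.* Let $f_Y$ be the density of $Y_1$. Let $\Omega_n\in\mathscr Y$ be the event that, for all $j\le n$,

$$|\zeta_j|\le n^{-2},\qquad|Y_j|\le2M,\qquad f_Y(Y_j)\ge M^{-3}.$$

Then $\Pr(\Omega_n)\to1$. On $\Omega_n$, replacing $\mathbf X$ by $\mathbf Y$ changes $S(\theta+s\mathbf X)$ by at most $1/n$ for $s\in[0,1]$. Lemma 3.2 gives $p(\mathbf Y,u,L)\sim p(\mathbf X,u,L)$ for $L\le1$, and in particular $\tilde\lambda\sim\lambda$. By (3.2), $T\le T_*:=ne^{nJ}$ for large $n$.

*Step 1: resonances.* Let $\mathscr R$ be the set of integers $l$ with $|l|\le D^2T_*$ and

$$\int_{|v|\le D^2}|c(l+v)|\,dv>1/D .$$

It contains $0$. By Hölder's inequality and $(*)$, $\operatorname{card}\mathscr R\le D^{O(k)}(D^2T_*)^\delta$, where $\delta$ is arbitrary and $k=k(\delta)$. Hence $\operatorname{card}\mathscr R=e^{o(H)}$.

We have $|c(t)-c(t')|\le M|t-t'|+2\Pr(|X|>M)$. Averaging over an interval of length $M^{-3}$ shows that, uniformly,

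$$|c(l+v)|=o(1/n)\qquad(l\notin\mathscr R,\ |l|\le D^2T_*,\ |v|\le D^2-1). \tag{3.3}$$

Call a tuple $\mathbf l=(l_1,\dots,l_k)$ of integers in $[0,T_*]$ *free* if

$$m\cdot\mathbf l\notin\mathscr R-\mathscr R\quad\text{for all }m\in\mathbf Z^k\text{ with }0<|m|_\infty\le2D.$$

Call $l$ *good* if the one-term tuple $(l)$ is free. The entries of a free tuple are distinct and good. Only $e^{o(H)}$ integers in $[0,T_*]$ are not good.

At each $t$, Hoeffding's inequality gives $\Pr(|c_n(t)-c(t)|\ge a/3)\le4e^{-\kappa H}$. Using a grid of mesh $1/(nM)$, we see that with probability tending to one, $|c_n-c|<a/2$ on all the intervals $[l,l+1]$ with $l\le T_*$ not good.

For good $l$ and a fixed interval $K\subset[0,1]$ of length $L$, put

$$E_l(K)=\Big\{\max_{t\in l+K}|c_n(t)-c(t)|\ge a\Big\}.$$

*Step 2: free tuples.* We claim that for fixed $k$, uniformly on $\Omega_n$ and over free $k$-tuples,

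$$\Pr\Big(\bigcap_{i\le k}E_{l_i}(K)\,\Big|\,\mathscr Y\Big)\sim p(\mathbf Y,u,L)^k. \tag{3.4}$$

Given $\mathscr Y$, the $X_j$ are independent. For $l\notin\mathscr R$ with $|l|\le D^2T_*$, Fourier inversion gives

$$\big|E[e^{ilX}\varphi(z-X)]\big|\le\int_{|v|\le D^2}|c(l+v)|\,dv\le1/D\quad\text{for all }z.$$

Also $\varphi\le n^4/D^2$ outside $[-n^{-2},n^{-2}]$. Bayes' formula now gives $|E(e^{ilX_j}\mid\mathscr Y)|\le4M^3/D$ on $\Omega_n$.

The Erdős–Turán–Koksma inequality [7, Theorem 1.21] implies that for a probability measure $\nu$ on $\mathbf T^k$ and a box $B$,

$$|\nu(B)-|B||\le C_k\Big(D^{-1}+(\log D)^k\max_{0<|m|_\infty\le D}|\hat\nu(m)|\Big).$$

For the conditional law of $(l_1X_j,\dots,l_kX_j)$, the right side is $o(n^{-2k-1})$.

Divide $\mathbf T$ into $n^2$ equal arcs, and call products of these arcs *cells*. Each cell of $\mathbf T^k$ has conditional probability $n^{-2k}(1+o(1/n))$. Multiplying over $j$, the conditional probability that $(l_1\mathbf X,\dots,l_k\mathbf X)$ lies in any given cell of $\mathbf T^{nk}$ is $1+o(1)$ times its Haar measure, uniformly.

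Let $l$ be good and let $\theta$ be any point in the cell of $l\mathbf X$. By (3.3), on $\Omega_n$,

$$|n(c_n-c)(l+s)-S(\theta+s\mathbf Y)|\le\delta_n\qquad(0\le s\le1),$$

where $\delta_n\to0$ is non-random. Thus $E_l(K)$ occurs if this cell meets $A(\mathbf Y,u+\delta_n,K)$. It can occur only if the cell is contained in $A(\mathbf Y,u-\delta_n,K)$. Lemma 3.2 now yields (3.4).

*Step 3: the other tuples.* Fix $\eta$ as in Lemma 3.4 and write $E_l=E_l([0,1-\eta])$. We claim that for fixed $k$,

$$\sum\Pr(E_{l_1}\cap\dots\cap E_{l_k}\cap\Omega_n)\to0, \tag{3.5}$$

where the sum is over the tuples that have distinct good entries but are not free.

After reordering, let $\mathbf l=(l_1,\dots,l_r)$ be a maximal free subtuple, so that $1\le r<k$. Each remaining entry $l_*$ satisfies a relation

$$m_*l_*+m\cdot\mathbf l\in\mathscr R-\mathscr R,\qquad m_*\ne0,$$

with coefficients bounded by $2D$. Hence at most $e^{rnJ+o(H)}$ tuples have a given $r$. It suffices to bound each of their probabilities by $e^{-rnJ-\kappa H}$.

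Choose one remaining entry $l_*$. By (3.1) and (3.3), at the cost of a factor $e^{o(H)}$ it is enough to bound the probability that

$$\sum_j\cos(t_iX_j-\phi_i)\ge u-2\quad\text{for }i=1,\dots,r,*, \tag{3.6}$$

where $t_i\in[l_i,l_i+1-\eta]$ and $\phi_i$ are fixed. With $\mathbf t=(t_1,\dots,t_r)$, put

$$W=I_0^{-r}\prod_{i\le r}e^{\beta\cos(t_iX-\phi_i)}=\sum_{m\in\mathbf Z^r}w_me^{i(m\cdot\mathbf t)X}.$$

By (1.3), $w_0=1$ and $|w_m|\le a^{|m|_1}$. So $\sum|w_m|\le C$, and the terms with $|m|_\infty>D$ contribute $o(1/n)$. Freeness and (3.3) give $EW=1+o(1/n)$.

Next consider

$$E[We^{it_*X}]=\sum_mw_m\,c(t_*+m\cdot\mathbf t).$$

At most one $m$ with $|m|_\infty\le D$ has $l_*+m\cdot\mathbf l\in\mathscr R$, since two would contradict the freeness of $\mathbf l$. All other terms together contribute $o(1/n)$. The exceptional $m$ is not $0$, because $l_*$ is good. If $|m|_1=1$, then $|t_*+m\cdot\mathbf t|\ge\eta$ and the term is at most $a\chi(\eta)$. If $|m|_1\ge2$, it is at most $a^2$. Therefore

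$$|E[We^{it_*X}]|\le\chi'a+o(1/n),\qquad\chi'=\max(\chi(\eta),a_0)<1. \tag{3.7}$$

In words, large errors at $t_1,\dots,t_r$ may produce an echo at $t_*$, but the echo is strictly smaller than $a$.

Let $\gamma=(1-\chi')a/2$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$E\big[We^{\gamma\cos(t_*X-\phi_*)}\big]\le1+\gamma\chi'a+\gamma^2+o(1/n).$$

By Chernoff's inequality, (3.6) has probability at most

$$Ce^{-(r\beta+\gamma)u}I_0^{rn}e^{n\gamma\chi'a+n\gamma^2}=Ce^{-rnJ-(1-\chi')^2H/4}.$$

This proves (3.5).

*Step 4: conclusion.* Let $N$ count the good $l\le T$ for which $E_l$ occurs, and put $\mu=Tp(\mathbf Y,u,1-\eta)\le y$. Among the $k$-tuples of integers in $[0,T]$, at most $(T+1)^{k-1}e^{o(H)}$ are not free. So (3.2), (3.4) and (3.5) give

$$E\big[N(N-1)\cdots(N-k+1)\mid\mathscr Y\big]-\mu^k\to0$$

in probability, for each $k$. By Bonferroni's inequalities, $\Pr(N=0\mid\mathscr Y)-e^{-\mu}\to0$ in probability.

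The events $\{N=0\}$ and $\{\tau_n(a)>T\}$ can differ only through an error of size $a$ in one of three places:

- an interval $[l,l+1]$ with $l$ not good;
- the last unit interval;
- a gap $[l+1-\eta,l+1]$ with $l\le T$ good.

The first two are negligible by Step 1 and (3.4). By (3.4) and Lemma 3.4, the gaps have conditional probability at most $3\eta y+o_P(1)$. Subadditivity of $p$ in $L$ and Lemma 3.4 also give $0\le\tilde\lambda T-\mu\le3\eta y+o_P(1)$. Let $\eta\to0$. Q.E.D.

*Remark.* Suppose that $a$ is fixed and $|c(t)|\le a/2$ for $t\ge t_0$. The same proof applies to the recurrence time $\inf\{t\ge t_0:|c_n(t)|\ge a\}$. Step 1 excludes a recurrence on the intervals that are not good, and $c=o(1/n)$ on the others.

## 4. Proof of Theorem 2.2

Condition (2.1) holds in both cases. We keep the notation of Section 3 and must show that

$$\lambda\big/\big(aB_n(J''/2\pi)^{1/2}e^{-nJ}\big)\to1\quad\text{in probability.} \tag{4.1}$$

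Put $x_j=X_j-\bar X$, where $\bar X$ is the sample mean. Let $V^2=\sum x_j^2$ and $s_0=1/(aB_n)$, so that $s_0\to0$. In probability,

$$V/B_n\to1,\qquad\max|x_j|/V\to0,\qquad V^{-2}\sum x_j^2\min(1,s_0^2x_j^2)\to0. \tag{4.2}$$

The first two relations are standard in the normal domain of attraction; see [9]. The third follows from them in case (i), and from the law of large numbers in case (ii).

Moreover, $1-|c(s)|$ is regularly varying of index $2$ at $0$, and $H(1-|c(s_0)|)\to1/2$. Potter's bound [1, Theorem 1.5.6] and (1.4) give

$$H\big(1-|c(ws_0)|\big)\ge\kappa w^{3/2}\qquad(1\le w\le1/s_0). \tag{4.3}$$

Let $\theta$ have law $Q_r$, independently of the sample, where $r=u+y/\beta$ and $0\le y\le1$. All estimates below are uniform in $y$. Put $z_j=e^{i\theta_j}$ and $U=\sum z_jx_j$. The derivative of $|S(\theta+sx)|$ at $s=0$ is

$$Z=\operatorname{Re}(iU)=-\sum x_j\sin\theta_j.$$

By exchangeability we may regard the $z_j$ as randomly permuted. For fixed complex $w_j$, the variance formula for permutations gives

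$$E\Big|\sum(z_j-r/n)w_j\Big|^2\le2\sum|w_j|^2. \tag{4.4}$$

Given the sample and the unordered angles, $Z$ has mean zero and variance $V^2\sum\sin^2\theta_j/(n-1)$. When $n^{-1}\sum\sin^2\theta_j\ge\kappa$, the combinatorial central limit theorem [2] shows that the standardized $Z$ is normal up to Kolmogorov distance $C\max|x_j|/V$. By Lemma 3.3, (4.2) and (4.4), conditionally on the sample and in probability,

$$\frac{Z}{B_n(a/\beta)^{1/2}}\Rightarrow N(0,1),\qquad E(Z^+\mid\mathbf X)\sim B_n\Big(\frac a{2\pi\beta}\Big)^{1/2}. \tag{4.5}$$

*Upper bound.* For Haar distributed $\theta$ put $F(s)=|S(\theta+sx)|$. If $F(0)<u$ and $\max_{[0,1]}F\ge u+1/n$, then

$$n\int_0^1 1\{u<F(s)<u+1/n\}\,F'(s)^+\,ds\ge1.$$

Taking expectations and using stationarity,

$$p(x,u+1/n,1)\le|\{|S|\ge u\}|+n\int_u^{u+1/n}\varrho(r)\,E_{Q_r}(Z^+\mid\mathbf X)\,dr.$$

Since $aB_n\to\infty$, Lemmas 3.2 and 3.3 and (4.5) give the upper bound in (4.1).

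*Lower bound.* Fix $\varepsilon>0$ and let $q=\varepsilon s_0$. Decompose according to the first multiple of $q$ in $[0,1]$ at which $F\ge u$. Stationarity gives

$$\lambda\ge\frac1{q\beta}\int_0^1\varrho(u+y/\beta)\,Q_{u+y/\beta}\{F(-kq)<u\text{ for }1\le k\le1/q\}\,dy. \tag{4.6}$$

First let $k$ be fixed and $s=-kq$. Since $\sum x_j=0$ and $\sum z_j=r$,

$$S(\theta+sx)=G+isU+R,$$

where

$$G=\frac rn\sum e^{isx_j},\qquad R=\sum\Big(z_j-\frac rn\Big)(e^{isx_j}-1-isx_j).$$

By (4.2) and (4.4), $R=o_P(1/a)$ and $sU=O_P(1/a)$. Also $|G|\le r$ and $|G-r|\le rs^2V^2/(2n)=O_P(1/a)$. Hence $|G+isU|^2\le r^2+2rsZ+O_P(a^{-2})$. As $a^2r\sim aH$, we obtain

$$F(-kq)\le r-kqZ+o_P(1/a). \tag{4.7}$$

For large $k$ we average over the sample instead. Given $\theta$, the sum $\sum z_je^{isX_j}$ has modulus $F(s)$, mean $rc(s)$ and variance at most $2n(1-|c(s)|)$. When $k\varepsilon$ is large, (4.3) shows that

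$$u-r|c(kq)|\ge\tfrac12u(1-|c(kq)|).$$

Chebyshev's inequality then gives

$$\Pr\{F(-kq)\ge u\}\le\frac8{H(1-|c(kq)|)}\le C(k\varepsilon)^{-3/2},$$

which is summable in $k$.

Combine this with (4.5) and (4.7), and note that $\beta qB_n(a/\beta)^{1/2}=\varepsilon(\beta/a)^{1/2}$. Let $g$ be standard normal. The $Q$-probability in (4.6) is at least $\Pr\{\varepsilon(\beta/a)^{1/2}g>y\}$, up to an error whose expectation over the sample tends to $0$ uniformly in $y$. Finally,

$$\int_0^1e^{-y}\Pr\{\varepsilon(\beta/a)^{1/2}g>y\}\,dy=(1+O(\varepsilon))\,\varepsilon\Big(\frac\beta{2\pi a}\Big)^{1/2}.$$

With Lemma 3.3, (4.6) becomes

$$\lambda\ge(1-C\varepsilon-o_P(1))\,aB_n(J''/2\pi)^{1/2}e^{-nJ}.$$

Letting $\varepsilon\to0$ proves (4.1), and Theorem 2.1 gives (2.3). Q.E.D.

## 5. Proof of Theorem 2.3

Sufficiency is Theorem 2.2(i). Conversely, suppose that $\tau_n(a)/b_n\Rightarrow\mathscr E$. By (2.2), $Ee^{-yb_n\lambda}\to e^{-y}$ for all $y>0$. The continuity theorem for Laplace transforms gives

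$$b_n\lambda\to1\quad\text{in probability.} \tag{5.1}$$

Assume that (1.5) fails. Then there are $\delta>0$ and a sequence $z\to\infty$ along which

$$q:=\Pr(|X|>z)\ge\delta z^{-2}E[X^2;|X|\le z]>0 .$$

Fix small $\varepsilon>0$ and $\eta=1/(2m)$, and take $n=\lceil\gamma/q\rceil$. If the constant $\gamma>0$ is small enough, Markov's inequality shows that

$$\sum_{j\le n}X_j^2\le\varepsilon z^2/(2\pi^2) \tag{5.2}$$

with probability at least $1/2$.

Let $X^*$ be independent of the sample, with the law of $X$ given $|X|>z$. Let $\mathbf X^{(j)}$ be the sample with $X_j$ replaced by $X^*$, and put $\lambda^{(j)}=p(\mathbf X^{(j)},u,1)$. For a uniformly chosen index $j$, the law of $\mathbf X^{(j)}$ has density

$$(nq)^{-1}\operatorname{card}\{i:|x_i|>z\}$$

with respect to $P^n$. This density has second moment at most $1+1/\gamma$, so (5.1) holds for $\lambda^{(j)}$ too. Consequently the proportion of indices $j$ with $\lambda^{(j)}>(1+\varepsilon)\lambda$ tends to $0$ in probability.

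Put $K=[\eta,1-\eta]$ and $A=A(\mathbf X,u,K)$. Let $A_j\subset\mathbf T^{n-1}$ be the projection of $A$ that omits the $j$th coordinate. We claim that under (5.2), for large $z$,

$$|A_j|\le(1+C\sqrt\varepsilon)\,\lambda^{(j)}. \tag{5.3}$$

Let $\mathbf X'$ be the sample with $X_j$ deleted. Then $A_j\subset A(\mathbf X',u-1,K)$. By Lemma 3.2, it suffices to show that every point of $A(\mathbf X',u-1+\varepsilon,K)$, completed by an arbitrary $\theta_j$, lies in $A(\mathbf X^{(j)},u,[0,1])$.

For such a point there are $s_1\in K$ and $\phi$ for which

$$f(s)=\sum_{i\ne j}\cos(\theta_i+sX_i-\phi)$$

satisfies $f(s_1)\ge u-1+\varepsilon$. Move away from $s_1$ in a direction in which the derivative of $f$ at $s_1$ is non-negative. Since $|f''|\le\sum X_i^2$, (5.2) keeps $f\ge u-1$ for a time $2\pi/z\le\eta$. During that time $\theta_j+sX^*-\phi$ passes through a multiple of $2\pi$, and at that moment the full sum is at least $u$. This proves (5.3).

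For every $j$ we also have $|A_j|\le p(\mathbf X,u-2,1)\le C\lambda$. Hence, with probability at least $1/2-o(1)$,

$$\Big(\prod_j|A_j|\Big)^{1/n}\le(1+C\sqrt\varepsilon)(1+\varepsilon)(1+o(1))\,\lambda. \tag{5.4}$$

On the other hand, the Loomis–Whitney inequality [14] states that $\prod_j|A_j|\ge|A|^{n-1}$. With probability tending to one, $|A|\ge(1-6\eta)\lambda$ by Lemma 3.4, and $|A|^{-1/n}\ge e^{J-o(1)}$ by (3.2). Thus

$$\Big(\prod_j|A_j|\Big)^{1/n}\ge(1-6\eta)\,e^{J-o(1)}\lambda .$$

Since $J=J(a)>0$ is fixed, this contradicts (5.4) when $\varepsilon$ and $\eta$ are small. Q.E.D.

## 6. Proof of Corollary 2.4

The $\alpha_n$ are bounded away from $1$, and $n\alpha_n^2\asymp h(n)$. Put

$$\omega_n=\sigma\alpha_n\big(nJ''(\alpha_n)/2\pi\big)^{1/2},\qquad a_n=\alpha_n+\frac{y+\log\omega_n}{nJ'(\alpha_n)}.$$

Then $a_n/\alpha_n\to1$. By Taylor's formula,

$$nJ(a_n)=\log T_n+y+\log\omega_n+O\big((\log h(n))^2/h(n)\big).$$

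So $T_n$ times the rate in (2.3) tends to $e^{-y}$. Since $|c_n-c|$ is even, Theorem 2.2(ii) gives

$$\Pr\{\Delta_n(T_n)<a_n\}=\Pr\{\tau_n(a_n)>T_n\}\to\exp(-e^{-y}).$$

The limit is continuous in $y$, so the first assertion follows.

In particular, $\Delta_n(T_n)/\alpha_n\to1$ in probability. Changing one observation changes $\Delta_n(T_n)$ by at most $2/n$. The bounded differences inequality gives

$$\Pr\{|\Delta_n(T_n)-E\Delta_n(T_n)|>\varepsilon\alpha_n\}\le2\exp(-\varepsilon^2n\alpha_n^2/2).$$

Hence $E\Delta_n(T_n)\sim\alpha_n$. The bound is summable because $h(n)/\log n\to\infty$, and the Borel–Cantelli lemma gives a.s. convergence. Q.E.D.
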